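# Cornered by Abstraction: The Number of Inter-Thread Predicates Needed to Prove a Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *inter-thread predicate* relates a thread to each other thread, one at a time. An invariant such as "the balance is the sum of all deposits" relates all threads at once. We ask whether inter-thread predicates can prove such an invariant, and how many it takes. We admit arbitrary relations as predicates and study a program in which $n$ numbered threads add a value to a shared variable and later subtract it. Over the integers, no finite set of inter-thread predicates suffices for $n\ge3$. Over $w$-bit words, single-thread proofs need $\Omega(w)$ predicates, yet $O(\sqrt{nw}\log w)$ inter-thread predicates make the $n$-thread existential abstraction safe. For fixed $n$, this bound extends to every safe affine program that numbers its threads. For three threads, the optimum for our program is, up to constant factors, the logarithm of the number of colors needed to color $\mathbb Z_{2^w}^2$ without a monochromatic corner. The polynomial saving ends at about $w$ threads: for each fixed arity, $\Omega(\min\{n,w/\log w\})$ predicates are necessary.

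## 1 Introduction

This paper concerns predicate abstraction of programs whose threads run the same code and communicate through shared variables. Their proofs use facts of different scope:

- **single-thread:** "my $l$ equals the shared variable $s$",
- **inter-thread:** "my $l$ differs from the $l$ of every other thread", and
- **global:** "$s$ is the sum of the $l$ of all threads".

Kaiser, Kroening and Wahl [10] built an abstraction method on predicates of the second kind. They used the ticket lock to show that the first kind cannot replace them.

Can the second kind replace the third, and at what price? The natural measure is the number of predicates. Each predicate doubles the abstract local state space. In addition, the number of threads needed to compute the abstract program of [10] grows with the number of inter-thread predicates.

```
shared word s := 0;  natural t := 0, c := 0;
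local  word l := 0;  natural i := 0;

ℓ1: atomic { t++; i := t; c++; l := *; s := s + l; }
ℓ2: atomic { s := s - l; c--; assert(c > 0 || s == 0); }
ℓ3: // done
```

**Fig. 1.** The deposit program. A thread draws a ticket $i$, deposits an arbitrary amount $l$, and later withdraws it. The balance $s$ must be zero when the number $c$ of open deposits is zero.

Our test case is the program in Fig. 1. Over unbounded integers the answer is negative, as one might expect. Over $w$-bit words one can always spend a predicate on every bit. It is tempting to think that nothing better is possible, since no predicate sees more than two summands.

This is false. For any fixed number of threads, roughly $\sqrt w$ inter-thread predicates suffice. For three threads, the optimal number coincides up to constant factors with a quantity from additive combinatorics. Let $\chi(w)$ be the least number of colors for $\mathbb Z_{2^w}^2$ such that no *corner* $(x,y),(x+d,y),(x,y+d)$ with $d\neq0$ is monochromatic. We prove the following bounds for the existential abstraction of Fig. 1, where $\varepsilon>0$ is an absolute constant.

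| predicates | threads | necessary | sufficient |
|---|---|---|---|
| single-thread | $n\ge2$ | $w/3$ | $2w+O(\log n)$ |
| inter-thread | $n=3$ | $\frac1{16}\log\chi(w)$ | $2\log\chi(w)+O(1)$ |
| inter-thread | $n\ge3$ | $\Omega(w^\varepsilon+\min\{n,w/\log w\})$ | $O(\sqrt{nw}\log w)$ |

The second row adapts an argument of Chandra, Furst and Lipton [3]. We show that it also governs the unbounded-thread method of [10] when the program admits only three depositors. The upper bound in the third row needs a new test for vanishing sums. The lower bound $\Omega(\min\{n,w/\log w\})$ holds for predicates of any fixed arity.

In summary, inter-thread predicates prove this sum polynomially more cheaply than bit-level reasoning, until the number of threads approaches the word length. The bounds are asymptotic, and we claim no gain at present word lengths. All proofs are in the appendix.

## 2 Predicate Abstraction and Its Cost

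We recall the setting of [10], with predicates of any arity. Throughout, $n,w\ge2$, and logarithms are binary.

### 2.1 Programs and Predicates

A state of the $n$-thread program $\mathcal P^n$ consists of a shared valuation $\sigma$ and local valuations $\lambda_1,\dots,\lambda_n$, which include the program counters. In a step, one *active* thread updates $\sigma$ and its own valuation. The other threads are *passive*. A failed assertion leads to an error location, and the program is *safe* if no thread can reach it.

**Definition 1.** A *predicate of arity $k$* is an arbitrary relation $Q$ between one shared and $k$ local valuations. It *holds for thread $a$* if $Q(\sigma,\lambda_a,\lambda_{p_2},\dots,\lambda_{p_k})$ is true for all pairwise distinct $p_2,\dots,p_k\ne a$.

Arity 1 gives the shared and single-thread predicates of [10]. Arity 2 gives the inter-thread predicates, in which the second thread's variables carry the index $P$.

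Fix a finite set $\mathcal Q$ of predicates. The *label* of a thread consists of its location and the predicates that hold for it. The abstraction $\alpha(v)$ of a state $v$ is the tuple of all $n$ labels. In the *existential abstraction*, $\alpha(v)$ is initial if $v$ is, and $\alpha(v)\to\alpha(v')$ whenever $v\to v'$.

**Definition 2.** The set $\mathcal Q$ *proves* $\mathcal P^n$ if the existential abstraction is safe. We write $m_k(\mathcal P^n)$ for the least size of such a set with arities at most $k$, or $\infty$ if none exists.

**Lemma 3.**

(i) If $\mathcal Q$ proves $\mathcal P^n$, $v$ is reachable, and $v'$ can reach an error, then $\alpha(v)\ne\alpha(v')$.

(ii) If an inductive invariant $I$ excludes errors and $\alpha(v)$ determines whether $v\in I$, then $\mathcal Q$ proves $\mathcal P^n$.

*Unbounded thread counts.* The method of [10] overapproximates the existential abstraction twice. A *witness* for two label changes is a concrete step, with any number of threads, in which the active thread undergoes the first change and some passive thread the second. The *template* permits an abstract step if each passive thread shares a witness with the active one. Its *monotone closure* also lets a passive thread that has no such witness move to a sink location, provided the active thread's change occurs in some concrete step. Our lower bounds therefore apply to both.

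### 2.2 The Deposit Program

Let $\mathcal D_A$ be the program of Fig. 1 with words in an abelian group $A$. Let $\mathcal D_w$ be the case $A=\mathbb Z_{2^w}$. A thread at $\ell_2$ is a *holder*. A state is *numbered* if the nonzero tickets are $1,\dots,t$, each occurring once.

The program has an inductive invariant $I_{\mathcal D}$: the state is numbered, no thread is at the error location, exactly the threads at $\ell_1$ have $i=0$, there are $c$ holders, and

$$s=\sum_{a\text{ a holder}}l_a. \tag{1}$$

All conditions except (1) are determined by $O(\log n)$ single-thread *bookkeeping predicates*: the bits of $t$, $c$ and $i$, each capped at $n+1$.

For $1\le r\le n$ and $x\in A^r$, let $v(x)$ be the following state. We have $s=0$ and $t=c=r$. Each thread $a\le r$ is a holder with ticket $a$ and $l=x_a$. The other threads are in their initial state; we call them *idle*.

If $\sum x=0$, then $v(x)$ is reachable. Otherwise the assertion fails when all holders withdraw. By Lemma 3, every proof of $\mathcal D_A^n$ satisfies

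$$\textstyle\sum x=0\ne\sum x'\quad\Longrightarrow\quad\alpha(v(x))\ne\alpha(v(x')). \tag{2}$$

## 3 From Abstractions to Corner-Free Colorings

### 3.1 Proofs Yield Colorings

**Definition 4.** A *corner* in $A^k$ is a set $\{z,z+de_1,\dots,z+de_k\}$ with $d\ne0$, where $de_a$ has entry $d$ at position $a$ and zeros elsewhere. Let $\chi_k(A)$ be the least number of colors for $A^k$ with no monochromatic corner.

Thus $\chi(w)=\chi_2(\mathbb Z_{2^w})$. When there are $k+1$ holders, each instance of a predicate of arity $k$ overlooks one of them. This gives the following bound.

**Lemma 5.** If $n>k$, then $\log\chi_k(A)\le(k+2)^k\,m_k(\mathcal D_A^n)$.

**Corollary 6.**

(i) $m_k(\mathcal D_{\mathbb Z}^n)$ is finite exactly if $k\ge n$.

(ii) $w/3\le m_1(\mathcal D_w^n)\le2w+O(\log n)$.

Over the integers, then, every increase in arity adds proof power, and one program witnesses all the separations.

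### 3.2 Colorings Yield Proofs

With three depositors, Lemma 5 has a converse that survives both overapproximations of [10]. Let $\mathcal D'_w$ be $\mathcal D_w$ with the guard $t<3$ added at $\ell_1$.

**Theorem 7.** Both of the following numbers lie between $\frac1{16}\log\chi(w)$ and $2\log\chi(w)+O(1)$:

(a) $m_2(\mathcal D_w^3)$;

(b) the least number of predicates of arity at most 2 for which the monotone closure of $\mathcal D'_w$ is safe for every thread count.

Two known results bound $\chi(w)$.

Jaber, Liu, Lovett, Ostuni and Sawhney [9] show that, for an absolute $\varepsilon>0$ and every finite abelian group $A$, a corner-free subset of $A^2$ has density at most $\exp(-\Omega((\log|A|)^\varepsilon))$.

Using Behrend's construction [2], Chandra, Furst and Lipton [3] color $\{0,\dots,2^w-1\}^2$ with $2^{O(\sqrt w)}$ colors and no monochromatic integer corner. Adding the leading bits of both coordinates to the color excludes modular corners as well. Hence

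$$\Omega(w^\varepsilon)\le\log\chi(w)\le O(\sqrt w). \tag{3}$$

By Lemma 5, the bound $m_2(\mathcal D_w^n)=\Omega(w^\varepsilon)$ holds for all $n\ge3$.

## 4 Sums over Many Threads

### 4.1 Testing a Sum Two Summands at a Time

Theorem 7 relies on the fact that two holders can compute what the third ought to hold. With four or more holders they cannot, and we need a different test.

**Lemma 8.** Let $h=\lceil\log(16nw)\rceil$, let $b\ge h$ be an integer, and let $D=\lceil w/b\rceil$. There are maps

$$u:\mathbb Z_{2^w}\to\{0,1\}^{Dh},\qquad g:\mathbb Z_{2^w}^2\to\{0,1\}^{3b(h+1)}$$

such that, for all $t\le n$ and $x\in\mathbb Z_{2^w}^t$, the families $(u(x_a))_{a\le t}$ and $(g(x_a,x_p))_{a,p\le t}$ determine whether $\sum x=0$.

The idea is to cut each word into $D$ digits and let $u$ reveal the high bits of each digit. The low parts add up to a vector $E\in\mathbb Z^D$. The high bits leave at most one value $e$ of $E$ for which the sum vanishes, so we want to test $\|E-e\|^2=0$.

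The term $\|E\|^2$ is a sum over pairs of threads. The obstacle is the term $\langle E,e\rangle$, because no pair knows $e$. We overcome it by letting each thread turn its own low digits into characters of the cyclic group. A character can be evaluated on the sum one summand at a time, with no knowledge of carries.

Tickets allow a label to record $g$ separately for each partner. Balancing the sizes of $u$ and $g$ gives the next result.

**Theorem 9.** $m_2(\mathcal D_w^n)=O(\sqrt{nw}\log w)$, with an absolute constant.

The construction applies beyond Fig. 1. Call a program *affine* if it has the following form.

- Its variables are words and control variables, all with fixed initial values.
- For fixed $n$, the control variables have finite ranges independent of $w$. They are updated and tested independently of the words.
- A word is assigned either `*` or an affine expression in words with integer coefficients.
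- Words are tested only by asserting affine equations.

The program *numbers its threads* if each thread executes `t++; i := t` in its first step only, and these control variables, initially zero, are assigned nowhere else.

**Theorem 10.** Fix $n$ and an affine program $\mathcal P$ that numbers its threads. Whenever $\mathcal P^n$ is safe over $w$-bit words, $m_2(\mathcal P^n)=O(\sqrt w\log w)$. The constant depends only on $\mathcal P$ and $n$.

### 4.2 Where the Saving Ends

The bound of Theorem 9 worsens as $n$ grows. Some loss is unavoidable, even with higher arity.

**Theorem 11.** For every fixed $k\ge2$, $m_k(\mathcal D_w^n)=\Omega(\min\{n,w/\log w\})$.

The cause is the universal quantifier in Definition 1. In any state, only a bounded number of threads can be indispensable for making a given predicate false for a given thread. When there are many more threads than predicates, a few random threads therefore hardly interact in the abstraction. One of them can change its value unnoticed, and the others can be chosen to make the original sum vanish.

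Theorems 9 and 11 together locate the threshold.

**Corollary 12.** Let $\gamma>0$ and $n=\lceil w^\gamma\rceil$. Then $m_2(\mathcal D_w^n)=O(w^{1-\eta})$ for some $\eta>0$ exactly if $\gamma<1$.

## 5 Comparison with Related Work

Abstraction of replicated threads with single-thread predicates is developed in [4]. Appendix A of [10] shows its limits by recombining two reachable states. That argument is in essence the case $k=1$ of Lemma 5. We know of no earlier bounds on the number of inter-thread predicates that a proof requires.

Hoenicke, Majumdar and Podelski [8] establish a strict hierarchy of thread-modular proofs, whose invariants assert one formula for all $k$-tuples of threads. The reachable set of an existential abstraction can be any Boolean combination of label bits. Lower bounds for thread-modular proofs therefore do not transfer: every safe finite-data program has a single-thread predicate proof. Global quantities are usually handled with auxiliary variables [15] or counters [5]. Our bounds concern the unmodified program.

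The closest mathematical work is on the number-on-the-forehead problem Exactly-$N$. Its equivalence with corner-free colorings is due to Chandra, Furst and Lipton [3]. Lemma 5 and the color test in Theorem 7 are their argument, transferred to abstractions. Testing digit vectors by their Euclidean norm goes back to Behrend [2], and Linial and Shraibman [12] give explicit protocols of this kind.

In these protocols, and in those for more players [7], each player sees all inputs but one. In Lemma 8 each message depends on only two inputs, and all messages are simultaneous in the sense of [1]. We are not aware of an earlier sublinear bound under both restrictions for four or more summands.

The affine hulls in Theorem 10 are those of Karr [11] and of Müller-Olm and Seidl [14]. The search tree in Theorem 11 is the standard construction of representative families [13].

## 6 Concluding Remarks

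Inter-thread predicates cannot prove the deposit program over the integers for three or more threads. Over machine words they can, with polynomially fewer predicates than bits, as long as the number of threads is polynomially smaller than the word length.

We have not determined the optimal exponent for $3\le n\ll w$. For $n=3$, Theorem 7 shows that doing so amounts to closing the gap in (3). The upper bounds of Section 4 use tickets and are proved for the existential abstraction only. We do not know whether they hold for anonymous threads, or for inequalities in place of equations.

# Supplemental Material

## A Proof of Lemma 3

(i) Map an execution ending in $v$, and a path from $v'$ to an error, into the abstraction. If $\alpha(v)=\alpha(v')$, they join to an abstract execution ending in an error.

(ii) Every state with an initial abstraction lies in $I$. Suppose all states with abstraction $\alpha(v)$ lie in $I$, and $v\to v'$. Then $v'\in I$, and so all states with abstraction $\alpha(v')$ lie in $I$. By induction, reachable abstract states represent only states of $I$. ∎

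## B Proofs of Lemma 5 and Corollary 6

**Lemma 5.** Suppose $m$ predicates of arity at most $k$ prove $\mathcal D_A^n$. Consider the states $v(x)$ with $x\in A^{k+1}$, which all have the same shared valuation.

An *instance* is a predicate together with a tuple of distinct threads as its arguments. Idle threads have equal valuations. If we identify instances that differ only in the choice of idle threads, at most $(k+2)^km$ remain.

For $z\in A^k$ put $\bar z=(z,-\sum z)$. Color $z$ by the truth values of all instances in $v(\bar z)$. It suffices to show that no corner is monochromatic.

Suppose $\{z,z+de_1,\dots,z+de_k\}$ is monochromatic, and let $y=\bar z-de_{k+1}$. The points of the corner correspond to the zero-sum tuples $y+de_a$ for $1\le a\le k+1$. Every instance omits some holder $a$, so it has the same truth value in $v(y)$ as in $v(y+de_a)$. By monochromaticity, this is its value in $v(\bar z)$. Hence $\alpha(v(y))=\alpha(v(\bar z))$. Since $\sum y=-d\ne0$, this contradicts (2). ∎

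**Corollary 6.** (i) If $k\ge n$, use $I_{\mathcal D}$ itself as a predicate of arity $n$. For $k<n$ we use the Gallai–Witt theorem [6]: for every finite $F\subseteq\mathbb Z^k$, every finite coloring of $\mathbb Z^k$ has a monochromatic set $z+dF$ with $d\ge1$. Thus $\chi_k(\mathbb Z)=\infty$, and Lemma 5 applies.

(ii) Any two distinct elements of $A$ form a corner in $A^1$. So $\chi_1(\mathbb Z_{2^w})=2^w$, and Lemma 5 gives the lower bound. For the upper bound, the bits of $s$ and $l$ and the bookkeeping predicates determine $I_{\mathcal D}$. ∎

## C Proof of Theorem 7

**Lower bounds.** Lemma 5 gives the bound for (a). Its proof also applies to $\mathcal D'_w$ with three threads, since the guard does not affect (2). The closure contains the existential abstraction, so the bound holds for (b).

**The color test.** Fix a corner-free coloring of $\mathbb Z_{2^w}^2$ with $\chi(w)$ colors. In this proof, a holder is a thread at $\ell_2$ whose ticket is 1, 2 or 3.

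For holders with these three tickets and amounts $l_1,l_2,l_3$, put $y=(l_1-s,l_2,l_3)$ and $d=-\sum y$. The two holders with tickets other than $j$, together with $s$, determine $y+de_j$: it is the zero-sum triple that agrees with $y$ outside position $j$. Define the *color of this pair* as the color of the first two coordinates of that triple. Pairs without two distinct tickets in $\{1,2,3\}$ get a fixed color.

The three pairs receive the colors of $(y_1+d,y_2)$, $(y_1,y_2+d)$ and $(y_1,y_2)$. These colors agree exactly if $d=0$, that is, if $s=l_1+l_2+l_3$.

**The predicates.** We use the following $2\log\chi(w)+O(1)$ predicates:

- $t=j$, $c=j$ and $i=j$ for $0\le j\le3$, as well as $s=0$ and $s=l$;
- $N_j$ for $j=1,2,3$: the second thread is not a holder with ticket $j$;
- $G$: if the second thread is a holder, then $s=l+l_P$;
- for each bit position of a color and each $\beta\in\{0,1\}$: if the second thread is a holder, then that bit of the pair's color is $\beta$.

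A label is *uniform* if, for every bit position, one of the two color predicates holds.

**Safety of the closure.** Along an execution of the closure, $t$, $c$ and the tickets evolve as in the concrete program. All threads outside the sink agree on $t$ and $c$. If a holder moves to the sink, it never withdraws, so $c$ stays positive and the assertion cannot fail. We may thus assume that no holder moves to the sink, and we ignore the threads that do.

We prove two invariants, both true initially.

- **(I1)** $N_j$ holds in the label of thread $a$ exactly if no thread other than $a$ is a holder with ticket $j$.
- **(I2)** If $c=0$, all labels contain $s=0$. If $c=1$, the holder's label contains $s=l$. If $c=2$, both holders' labels contain $G$. If $c=3$, all holders' labels are uniform.

For (I1), a step can change $N_j$ only for passive threads, and only if the active thread starts or stops holding ticket $j$. If it starts, $N_j$ becomes false. If it stops, its own label shows that no other thread of the witness holds $j$, so $N_j$ becomes true.

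By (I1), the tickets held in a witness are those held in the abstract state. Moreover, if one of its two designated threads is a holder, it is the only holder of its ticket. Other tickets may have several holders in the witness.

Call a concrete state *balanced* if (1) holds for every choice of one holder per held ticket. A witness that starts balanced ends balanced. In a balanced state, holders of the same ticket have equal amounts. So the designated threads of such a witness receive labels that satisfy (I2).

By (I2) before the step, a witness starts balanced in each of these cases:

- $c=0$;
- $c\in\{1,2\}$ and a designated thread is a holder;
- $c=3$ and both designated threads are holders. Their uniform labels force all three pair colors to agree, for every choice of the third holder.

Now consider a thread that is a holder after the step. Suppose it is passive. Then it was a holder before, and if $c$ was 3, the guard forces the active thread to be a holder too. Its witness therefore starts balanced.

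Suppose instead it is active. Then it has just deposited, and $c$ was at most 2. If $c$ was 0, take any concrete step realizing its label change. Otherwise take the witness it shares with an earlier holder. In both cases the step starts balanced.

Finally, if $c$ becomes 0, the active thread was the only holder and its label contained $s=l$. Every concrete step realizing its change ends with $s=0$. So (I2) is preserved and the assertion holds. This proves the upper bound for (b).

For (a), the same predicates prove $\mathcal D'_w$ with three threads. In each reachable abstract state, $t$ is the number of threads that have left $\ell_1$. The guard is thus true whenever it is evaluated, and can be dropped. ∎

## D Proof of Lemma 8

Let $B=2^b$ and $N=B^D$. Multiplication by $2^{bD-w}$ embeds $\mathbb Z_{2^w}$ in $\mathbb Z_N$, so we work in $\mathbb Z_N$. Define the homomorphism

$$\pi:\mathbb Z^D\to\mathbb Z_N,\qquad\pi(z)=\sum_{q=0}^{D-1}z_qB^q.$$

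Write $|\rho|_{\mathbb T}$ for the distance from a real number $\rho$ to the nearest integer.

**Characters.** For every $\theta\in\mathbb R^D$ there is an integer $\xi(\theta)$ with

$$\left|\frac{\xi(\theta)\,\pi(z)}N-\langle\theta,z\rangle\right|_{\mathbb T}\le\frac{\|z\|_1}B\qquad\text{for all }z\in\mathbb Z^D. \tag{4}$$

To see this, let $\xi(\theta)/N$ have the base-$B$ expansion $0.a_0a_1\dots a_{D-1}$, where $a_q=\lfloor B\cdot(\theta_q\bmod1)\rfloor$. The fractional parts of $\xi(\theta)B^q/N$ and of $\theta_q$ both lie in $[a_q/B,(a_q+1)/B)$. Multiplying by $z_q$ and summing gives (4).

**The maps.** Write the base-$B$ digit vector of $x$ as $H(x)+L(x)$. Here $H$ keeps the $h$ leading bits of each digit and $L$ keeps the rest. Let $u(x)$ encode $H(x)$. Put $\xi_j(x)=\xi(L(x)/2^j)$, and let $g(x,y)$ consist of

- the integer $\langle L(x),L(y)\rangle$, and
- for $1\le j\le3b$, the fractional part of $\xi_j(x)\,y/N$, rounded down to a multiple of $2^{-h}$.

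Since $D\le w\le B$, the integer is less than $B^3$. So $g$ needs at most $3b(h+1)$ bits.

**The test.** Put $R=nB/2^h$, so that $R\le B/(16D)$. The vector $E=\sum_aL(x_a)$ lies in the box $\{0,\dots,R-1\}^D$, on which $\pi$ is injective. The values of $u$ determine $T=-\sum_a\pi(H(x_a))$, and the sum in question is $d=\pi(E)-T$.

If $T$ is not the image of a point of the box, then $d\ne0$ and we reject. Otherwise let $e$ be that point and put $\delta=E-e$. Then $d=\pi(\delta)$, and $d=0$ exactly if $\delta=0$. Also $\|\delta\|_1\le DR\le B/16$.

The values of $g$ determine $\|E\|^2=\sum_{a,p}\langle L(x_a),L(x_p)\rangle$. Summing the rounded entries over $p$ gives numbers $\rho_{a,j}$ with

$$|\rho_{a,j}-\xi_j(x_a)\,d/N|_{\mathbb T}\le n2^{-h}\le1/16. \tag{5}$$

We accept if $\|E\|^2=\|e\|^2$ and $|\rho_{a,j}|_{\mathbb T}\le1/4$ for all $a$ and $j$.

**Correctness.** If $d=0$, then $E=e$, and we accept by (5).

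Conversely, suppose we accept. By (4) and (5),

$$\left|\rho_{a,j}-\langle L(x_a),\delta\rangle/2^j\right|_{\mathbb T}\le1/8.$$

The integer $\langle L(x_a),\delta\rangle$ has absolute value less than $B^3=2^{3b}$. If it were nonzero, it would be an odd multiple of $2^{j-1}$ for some $1\le j\le3b$. This would give $|\rho_{a,j}|_{\mathbb T}\ge3/8$, contrary to acceptance.

So $\langle L(x_a),\delta\rangle=0$ for every $a$, and hence $\langle E,\delta\rangle=0$. It follows that

$$\|e\|^2=\|E-\delta\|^2=\|E\|^2+\|\delta\|^2.$$

Since $\|E\|^2=\|e\|^2$, we get $\delta=0$. ∎

## E Proofs of Theorems 9 and 10

In a numbered state, let $\lambda_{(j)}$ be the valuation of the thread with ticket $j$.

**Claim.** Let $f_1,\dots,f_n$ be any functions from pairs of a shared and a local valuation to $\mathbb Z_{2^w}$. There are $O(\sqrt{nw}\log w)$ predicates of arity at most 2 whose labels determine, in numbered states, whether $\sum_{j=1}^tf_j(\sigma,\lambda_{(j)})=0$.

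*Proof.* Track $t$ and the tickets with $O(\log n)$ predicates. Let $x$ denote $f_i(\sigma,\lambda)$ for a thread with valuation $\lambda$ and ticket $i$. Take $h$ as in Lemma 8.

If $\sqrt{w/n}<h$, use the $w$ bits of $x$ as predicates. For $n\le w$ we have $h=O(\log w)$ and $w<h\sqrt{nw}$. For $n>w$ we have $w<\sqrt{nw}$. The bound holds in both cases.

Otherwise $n\le w$, and we apply Lemma 8 with $b=\lceil\sqrt{w/n}\rceil$. Use the bits of $u(x)$ and $g(x,x)$ as single-thread predicates. For each $j\le n$ and each bit position, add the predicate

$$i_P=j\ \Rightarrow\ \text{that bit of }g\bigl(x,f_j(\sigma,\lambda_P)\bigr)\text{ is }1.$$

For $j\le t$ with $j\ne i$, exactly one other thread has ticket $j$, so the label records that bit. The labels thus contain both families of Lemma 8. The number of predicates is $Dh+3b(h+1)(n+1)+O(\log n)=O(\sqrt{nw}\log w)$. ∎

**Theorem 9.** Let $f_j$ be $l$ for a holder and 0 otherwise, with $s$ subtracted when $j=1$. For $t\ge1$, the equation in the claim is (1). Add the bookkeeping predicates, and the predicate $s=0$ for the case $t=0$. The labels now determine $I_{\mathcal D}$, and Lemma 3(ii) applies. ∎

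**Theorem 10.** Consider numbered states in which threads without a ticket have their initial valuation. List the other threads by ticket. Such a state has a control part $\kappa$ and a vector of $V$ words, where $V$ depends on $\kappa$. Both $V$ and the number of control parts are bounded independently of $w$.

For each reachable $\kappa$, let $H_\kappa\subseteq\mathbb Z_{2^w}^V$ be the smallest coset of a subgroup that contains all word vectors reachable with $\kappa$. Let $I$ consist of the states above whose control part $\kappa$ is reachable and whose word vector lies in $H_\kappa$.

An affine map sends the hull of a set onto the hull of its image. An affine equation valid on a set is valid on its hull. An assignment of `*` is an affine map with an additional unconstrained argument. Since $\mathcal P^n$ is safe, $I$ is therefore inductive and excludes errors.

Each $H_\kappa$ is defined by at most $V$ affine equations. Indeed, a subgroup of $\mathbb Z_{2^w}^V$ equals its double annihilator, and its annihilator has a generating set of size at most $V$.

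If $t=0$, these equations are shared predicates. Otherwise each has the form in the claim, with the constant and shared terms included in $f_1$. Apply the claim to each of the boundedly many equations. Add $O(1)$ predicates for the control variables and for having the initial local valuation. The labels then determine $I$, and Lemma 3(ii) applies. ∎

## F Proof of Theorem 11

Suppose $m$ predicates of arity at most $k$ prove $\mathcal D_w^n$. By (2), $m\ge1$. Put $K=k^{k+3}$ and $r=2^{k+5}K^2m$. If $r>n$, then $m=\Omega(n)$ and we are done.

Assume $r\le n$. Pad all predicates to arity $k$, and consider the states $v(x)$ with $x\in\mathbb Z_{2^w}^r$.

**Traces.** A *bit* is a pair $(a,Q)$ of a thread $a\le\min\{n,r+1\}$ and a predicate $Q$. There are at most $2rm$ bits. They determine $\alpha(v(x))$, because all idle threads have the same label.

A *refutation* of $(a,Q)$ is the set of threads in a false instance of $Q$ with first argument $a$. Given a set $S$ of $k+1$ holders, a *trace* of the bit is the intersection of a refutation with $S$. A trace is *minimal* if it properly contains no other trace of that bit. We use three facts.

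- A bit is false exactly if it has a minimal trace.
- Every trace has at most $k$ elements.
- Whether $U\subseteq S$ is a minimal trace of a given bit does not depend on the amounts of the threads in $S\setminus U$.

**Claim.** For each $x$ and each bit, some set of at most $K$ threads contains all its minimal traces, for all choices of $S$.

*Proof.* Build a tree whose nodes are sets of threads, with root $\emptyset$. At node $X$, select a refutation $W_X$ disjoint from $X$, if there is one. If also $|X|\le k$, give $X$ the children $X\cup\{p\}$ for $p\in W_X$. The tree has at most $k^{k+2}$ nodes, so the selected refutations contain at most $K$ threads in total.

Let $U$ be a minimal trace for $S$, and put $Y=S\setminus U$. Some refutation avoids $Y$, so $W_X$ exists at every node $X\subseteq Y$. Descend from the root, adding an element of $W_X\cap Y$ as long as there is one. We end at a selected refutation that avoids $Y$. Its trace is contained in $U$, and so equals $U$ by minimality. ∎

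**A random choice.** Choose $x$ uniformly. Independently choose distinct holders $p_0,\dots,p_k$ uniformly, and let $S$ be the set of them.

The *signature* is the set of bits that have $\{p_0\}$ as a minimal trace. A *conflict* is a bit together with a minimal trace that contains $p_0$ and another thread. By the claim,

$$\mathbb E\,|\text{signature}|\le2rm\cdot\frac Kr=2Km,\qquad
\mathbb E\,\#\text{conflicts}\le2rm\cdot2^k\cdot\frac{K^2}{r(r-1)}\le\frac18.$$

Condition on $p_0,\dots,p_k$, on the amounts outside $S$, and on the amount $z$ of $p_0$. These data determine the signature. Let $\nu(z)$ be the conditional expected number of conflicts. Call $z$ *good* if its signature has at most $8Km$ elements and $\nu(z)<1/2$.

By Markov's inequality, each of these two requirements fails with probability at most $1/4$. We can therefore fix $p_0,\dots,p_k$ and the amounts outside $S$ so that at least $2^{w-1}$ values $z$ are good.

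**Good values have distinct signatures.** Suppose good values $z\ne z'$ have the same signature. Choose the amounts of $p_1,\dots,p_k$ uniformly, subject to the total sum being zero when $p_0$ has amount $z$. Call the resulting tuple $x$. Let $x'$ be $x$ with the amount of $p_0$ changed to $z'$.

Any $k-1$ of these $k$ random amounts are independent and uniform. A trace that contains $p_0$ contains at most $k-1$ of $p_1,\dots,p_k$. Hence each potential conflict has the same probability as without the constraint on the sum. The expected total number of conflicts in $v(x)$ and $v(x')$ is thus $\nu(z)+\nu(z')<1$. Fix a choice with no conflict in either state.

Every bit now has the same minimal traces in both states. Those without $p_0$ do not depend on its amount. The trace $\{p_0\}$ is recorded by the signature, and there are no others. Hence $\alpha(v(x))=\alpha(v(x'))$. But $\sum x=0$ and $\sum x'=z'-z\ne0$, contradicting (2).

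**Counting.** There are at most $(2rm+1)^{8Km}$ signatures of size at most $8Km$. Therefore

$$8Km\log(2rm+1)\ge w-1.$$

Since $r=O(m)$ for fixed $k$, this gives $m=\Omega(w/\log w)$. ∎
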